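\documentclass[twocolumn,pre,reprint]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\zb}{\bar z}
\newcommand{\pb}{\bar p}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Eikonal equation with both additive and multiplicative matrix noise:\\ rational integrability and a Painlev\'e III spectral law}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study, in the large $N$ (free) limit, the non-Hermitian diffusion $dY=(dB+\alpha\,dt)Y+dC$ driven by two independent elliptic noises. We prove that the rays of its Hamilton-Jacobi equation have a complete set of rational first integrals in involution exactly when the additive noise is of Ginibre type or the multiplicative part of the motion is unitary. The model with anti-Hermitian $B$, $\alpha=-1$ and non-Ginibre $C$ belongs to neither class, yet its rays separate into two Painlev\'e III equations. This gives the Brown measure of its stationary state. The edge is an explicit algebraic curve, and the macroscopic density is expressed parametrically by Painlev\'e transcendents.
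\end{abstract}

\maketitle

Grela, Nowak and Tarnowski \cite{GNT} describe a large dynamical random matrix by a Hamilton-Jacobi (HJ) equation for its electrostatic potential. For a non-Hermitian matrix the rays move in three dimensions, spanned by the spectral variable $z$ and the regulator $r=|w|$. They observe that additive dynamics is completely integrable, and suggest that this structure is robust under perturbations. They also list a Hamiltonian for multiplicative dynamics. Here we ask what happens when the two are added. Are the rays still integrable if a matrix feels both kinds of noise at once?

The question matters because exact spectra are obtained from HJ equations by integrating the rays. This was done for additive noise in \cite{BURDA,HZ,HH1} and for multiplicative noise in \cite{DHK,HZ,DH,HH2}; see \cite{LIMA,BCKP} for recent work on discrete time and finite $N$. The additive and the multiplicative Hamiltonians are both integrable for reasons of symmetry. The first is invariant under translations, the second under rotations and dilations. Their sum in general has none of these symmetries. Hermitian models with both noises, such as the matrix Kesten process \cite{GBL}, have a single complex degree of freedom, so the question does not arise for them. We know of no earlier study of it in the non-Hermitian case.

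Our first result, Theorem 1, answers it for all pairs of independent elliptic noises and all linear drifts, in the class of rational first integrals. The answer is shown in Tab.~\ref{tab}. One integrable family keeps the rotational symmetry. The other has a hidden integral, quartic in the momenta. There are no further cases.

Our second result, Theorem 2, solves a model outside these families. When the unitary motion is damped at one particular rate, the rays obey Painlev\'e III, and the Painlev\'e time is the squared ``eigenvector'' momentum $|p_w|^2$. We obtain the stationary spectral law in full. Painlev\'e functions are familiar from local eigenvalue statistics \cite{JMMS,TW}. Here they govern the macroscopic density.

\begin{table*}[ht]
\caption{\label{tab}Rays of the diffusion \eqref{sde}. The parameters $\sigma$ and $\tau$ are the ellipticities of the multiplicative and the additive noise, and $\gamma=1+2\re\alpha$. Integrability refers to rational first integrals. In all rows but the first, $\tau>0$.}
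\begin{ruledtabular}
\begin{tabular}{lll}
parameters & integrable & details\\
\hline
$\tau=0$ & yes & angular momentum and an $\mathfrak{sl}_2$ Casimir \eqref{casimir}\\
$\sigma=-1$, $\gamma=0$ & yes & radial momentum and the quartic integral \eqref{quartic}\\
$-1<\sigma\le1$ & no & Legendre equation \eqref{legendre}\\
$\sigma\notin\mathbb R$ & no & triangular system \eqref{triangular}\\
$\sigma=-1$, $\gamma\ne0$ & no & rays obey Painlev\'e III \eqref{PIII} when $\alpha=-1$\\
\end{tabular}
\end{ruledtabular}
\end{table*}

\section{Mixed matrix dynamics}

We work directly at $N=\infty$, with bounded operators in a von Neumann algebra carrying a normalized trace $\tr$. The process is the It\^o diffusion
\begin{equation}\label{sde}
dY_t=(dB_t+\alpha\,dt)\,Y_t+dC_t,\qquad\alpha\in\C,
\end{equation}
where $B$ and $C$ are elliptic Brownian motions, free from each other and from $Y_0$.

\subsection{Hamilton-Jacobi equation}

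\textit{Free stochastic calculus.} For adapted $a$ the It\^o rules \cite{BS,NIK} are
\begin{gather*}
dB\,a\,dB^\dagger=dB^\dagger a\,dB=\tr(a)\,dt,\\
dB\,a\,dB=\sigma\tr(a)\,dt.
\end{gather*}
The same rules hold for $C$ with $\tau$ in place of $\sigma$, and mixed products vanish. The ellipticity $\sigma$ is any complex number with $|\sigma|\le1$. The values $0$, $1$ and $-1$ give Ginibre, GUE and anti-Hermitian noise. Rescaling time and multiplying $Y$ by a complex number brings any two nonzero variances to one and $\tau$ into $[0,1]$, so we assume this throughout.

Put $\gamma=1+2\re\alpha$. The solution of $dU=(dB+\alpha\,dt)U$, $U_0=1$, satisfies $d(U^\dagger U)=U^\dagger(dB+dB^\dagger+\gamma\,dt)U$. The multiplicative motion is therefore unitary exactly when $\sigma=-1$ and $\gamma=0$.

With $A=Y_t-z$ and $r>0$, the potential is
\begin{equation*}
\Phi(z,r,t)=\tr\ln(A^\dagger A+r^2).
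\end{equation*}
The Brown measure of $Y_t$ is the probability measure obtained as the weak limit of $\pi^{-1}\partial_z\partial_{\zb}\Phi$ for $r\to0$. We use the notation
\begin{equation*}
p=\partial_z\Phi,\quad m=\tfrac12\partial_r\Phi,\quad s=m^2,\quad\kappa=rm,
\end{equation*}
so that $s$ is the quantity $|p_w|^2$ of \cite{GNT}. The Poisson brackets are $\{z,p\}=\{\zb,\pb\}=1$ and $\{r,m\}=\frac12$.

\textit{Derivation.} Let $R=(A^\dagger A+r^2)^{-1}$, $\tilde R=(AA^\dagger+r^2)^{-1}$ and $G=RA^\dagger$. Since $1-ARA^\dagger=r^2\tilde R$, the It\^o formula gives
\begin{align*}
d\Phi={}&2\re\tr(G\,dY)-\re\tr(G\,dY\,G\,dY)\\
&+r^2\tr(R\,dY^\dagger\tilde R\,dY).
\end{align*}
Martingale terms have zero trace, and $\tr\tilde R=\tr R$. Hence
\begin{align*}
\partial_t\Phi={}&\re\big[2\alpha\tr GY-\sigma(\tr GY)^2-\tau(\tr G)^2\big]\\
&+r^2\tr R\,\big(\tr RY^\dagger Y+\tr R\big).
\end{align*}
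We have $\tr G=-p$ and $\tr R=m/r$. Substituting $Y=A+z$ gives
\begin{gather*}
\tr GY=-J,\qquad J=zp+\kappa-1,\\
\tr RY^\dagger Y=1-\kappa-zp-\zb\pb+|z|^2m/r.
\end{gather*}
The equation thus closes as $\partial_t\Phi+H=0$, where
\begin{align}
H={}&\re(\sigma J^2+2\alpha J+\tau p^2)\nonumber\\
&+\kappa(\kappa+zp+\zb\pb-1)-(1+|z|^2)s.\label{H}
\end{align}
The part $\re(\tau p^2)-s$ is the elliptic Hamiltonian of \cite{GNT}. The rest is the multiplicative one of \cite{DHK,HH2}, in other variables and with a drift.

\subsection{Anti-Hermitian multiplicative noise}

For $\sigma=-1$ most terms containing $\kappa$ cancel:
\begin{gather}
H=h+\bar h-(1+|z|^2)s+\gamma(\kappa-1),\label{Hanti}\\
h=\tfrac12(\tau-z^2)p^2+\mu zp,\qquad\mu=1+\alpha.\nonumber
\end{gather}
For $\tau>0$ we introduce elliptic coordinates,
\begin{equation}\label{coords}
z=\sqrt\tau\sin\frac{u+iv}2,\qquad|z|^2=\frac\tau2(\cosh v-\cos u).
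\end{equation}
Their momenta satisfy $(\tau-z^2)p^2=(p_u-ip_v)^2$. The part of \eqref{Hanti} quadratic in $(p,\pb,m)$ is then $E_1+E_2-s$, with
\begin{equation}\label{pendula}
E_1=p_u^2+\frac{\tau s}2\cos u,\qquad E_2=-p_v^2-\frac{\tau s}2\cosh v.
\end{equation}
These are the energies of two pendula with a common coupling $s$.

\section{Integrability of the rays}

In this section $z,\zb,r,p,\pb,m$ are independent complex coordinates, and $H$ is a polynomial on $\C^6$. We call $H$ \emph{integrable} if there are rational functions $I_1,I_2$ such that $H,I_1,I_2$ are algebraically independent and Poisson commute. We go through the rows of Tab.~\ref{tab} in order.

\subsection{Integrable cases}

\subsubsection{Ginibre additive noise}

Let $\tau=0$ and define
\begin{gather*}
L=zp-\zb\pb,\qquad D=zp+\zb\pb+2\kappa-1,\\
M=r(1-\kappa-zp-\zb\pb)+z\zb\,m.
\end{gather*}
The function $L$ commutes with $D$, $m$ and $M$, while
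\begin{equation*}
\{D,m\}=m,\quad\{D,M\}=-M,\quad\{m,M\}=\tfrac12D.
\end{equation*}
The Casimir of this algebra is
\begin{equation}\label{casimir}
D^2+4mM=(zp+\zb\pb-1)^2+4z\zb s.
\end{equation}
Now $H=\re(\sigma J^2+2\alpha J)-mM-m^2$, with $2J=D+L-1$ and $2\bar J=D-L-1$. So $H$, $L$ and \eqref{casimir} commute. The last two are independent and commute with $D$, whereas $\{D,H\}=-2s\ne0$. All three are therefore independent.

\subsubsection{Unitary multiplicative motion}

Let $\sigma=-1$ and $\gamma=0$. Then $r$ is absent from \eqref{Hanti}, and $m$ is conserved. Set $e=h-\mu^2/2$ and $y=(\tau-z^2)p+\mu z$. Hamilton's equations give
\begin{equation*}
\dot z=y,\qquad\dot e=s\zb y,\qquad\dot y=-2ze+s\zb(\tau-z^2),
\end{equation*}
together with their barred copies. It follows that
\begin{equation}\label{quartic}
I=4e\bar e+2sy\bar y+s^2(\tau-z^2)(\tau-\zb^2)
\end{equation}
is conserved. Indeed, the coefficient of $\bar y$ in $\dot I$ is
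\begin{equation*}
4sze+2s\big[-2ze+s\zb(\tau-z^2)\big]-2s^2\zb(\tau-z^2)=0,
\end{equation*}
and likewise for $y$. Since $I$ does not contain $r$, it commutes with $m$. At $m=0$ we have $H=h+\bar h$ and $I=4e\bar e$, so $H,m,I$ are independent.

In the variables $(u\pm iv)/2$ this is a two-particle Toda system with boundary potentials, of the kind found by Inozemtsev \cite{INO,OSH}. The integrability of such mechanical systems is known. The new point is that one of them governs a matrix diffusion.

\subsection{Non-integrable cases}

From now on $\tau>0$. We grade functions by their degree in the momenta $(p,\pb,m)$. The \emph{top part} of a rational function is the quotient of the highest homogeneous parts of its numerator and denominator. With $c=1+\sigma$, the top part of $H$ is
\begin{align}
H_2={}&\tfrac12(\tau+\sigma z^2)p^2+\tfrac12(\tau+\bar\sigma\zb^2)\pb^2-(1+z\zb)s\nonumber\\
&+\kappa(c\,zp+\bar c\,\zb\pb)+(\re c)\,\kappa^2.\label{H2}
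\end{align}

\textit{Removing the drift.} If $H$ is integrable, so is $H_2$. This is a form of Ziglin's lemma \cite{ZIG}, and we recall the argument. Let $K=\C(H,I_1,I_2)$, and let $k$ be the field of top parts of its elements of degree zero. The field of all homogeneous rational functions of degree zero has transcendence degree five. If $k$ had transcendence degree at most one, four such functions would be algebraically independent over $k$. They would then be independent over $K$, as one sees by dividing a relation by a coefficient of highest degree and keeping the terms of degree zero. This would give seven independent functions on $\C^6$.

Hence $k$ contains two independent functions. They are independent of $H_2$, which has degree two. The three commute, because top parts of commuting functions commute.

\textit{Differential Galois theory.} We use two published theorems.

(a) Suppose that a polynomial Hamiltonian is integrable, and take a nonconstant solution lying on an algebraic curve. Then the Galois group of the variational equations, over the function field of the curve, has an abelian identity component \cite{MR}. This property passes to closed subsystems and is unaffected by finite extensions of the base field.

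(b) For a second order equation with three regular singular points and exponent differences $d_1,d_2,d_3$, the identity component is solvable only if some $d_1\pm d_2\pm d_3$ is an odd integer or the triple belongs to the Schwarz list \cite{KIM}. In each entry of that list at least two differences are not integers.

\subsubsection{Real ellipticity}

Let $-1<\sigma\le1$, so that $c>0$. The Hamiltonian $H_2$ has the solution
\begin{equation*}
z=\zb=p=\pb=0,\quad r=\frac{\cosh t}{\sqrt c},\quad m=\frac1{\sqrt c\,\sinh t}.
\end{equation*}
The variations $\xi=\delta z-\delta\zb$ and $\chi=\delta p-\delta\pb$ obey the closed system
\begin{equation*}
\dot\xi=c\kappa\xi+\tau\chi,\qquad\dot\chi=-s\xi-c\kappa\chi.
\end{equation*}
Since $c\kappa=\coth t$, eliminating $\chi$ gives $\ddot\xi=(1-\tau s)\xi$. In the variable $x=\coth t$ this is a Legendre equation,
\begin{equation}\label{legendre}
\frac{d}{dx}\Big[(1-x^2)\frac{d\xi}{dx}\Big]+\Big[\ell(\ell+1)-\frac1{1-x^2}\Big]\xi=0,
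\end{equation}
with $\ell(\ell+1)=-\tau/c$. Its exponent differences are $1,1,2\ell+1$. By (b), a solvable identity component requires $\ell\in\mathbb Z$, which is impossible because $\ell(\ell+1)<0$. By (a), $H_2$ is not integrable, and so neither is $H$.

\subsubsection{Non-real ellipticity}

For $\sigma\notin\mathbb R$ choose $b$ with $b^2=\tau/\sigma$, and use the solution
\begin{equation*}
\zb=\pb=r=m=0,\quad z=b\sinh t,\quad p=\frac{b}{\tau\cosh t}.
\end{equation*}
Put $x=\tanh t$ and $\nu=1+1/\sigma\notin\mathbb R$. Then $c\,zp=\nu x$, and
\begin{equation}\label{triangular}
\delta\dot r=\tfrac12\nu x\,\delta r-\delta m,\qquad\delta\dot m=-\tfrac12\nu x\,\delta m.
\end{equation}
The Galois group over $\C(x)$ is a triangular subgroup of $SL_2$. It maps onto the diagonal torus, because $(1-x^2)^{\nu/4}$ is transcendental. It is thus either the full triangular group, which is connected and non-abelian, or a conjugate of the torus.

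In the second case it preserves a line of solutions with $\delta m\ne0$. The ratio $f=\delta r/\delta m$ on this line is Galois invariant, and so is a rational solution of
\begin{equation*}
(1-x^2)f'=\nu xf-1.
\end{equation*}
Poles of $f$ can lie only at $\pm1$, and a pole of order $n$ requires $\nu=2n$. A polynomial of degree $n$ requires $\nu=-n$. Both are impossible. The group is therefore the full triangular one, and $H$ is not integrable.

\subsubsection{Anti-Hermitian noise with damping or gain}

Let $\sigma=-1$ and $\gamma\ne0$. Here $H_2$ is integrable, so we go one order further, in the manner of Poincar\'e. We show that every rational integral is a function of $H$.

The field $K_0=\C(z,\zb,p,\pb,m)$ is preserved by the time derivative,
\begin{equation}\label{derivation}
\dot F=\D F+\{F,\mu zp+\bar\mu\zb\pb\}-\gamma s\,\partial_sF,
\end{equation}
where $\D=\{\,\cdot\,,H_2\}$. Since $H$ has degree one in $r$, every rational function is a reduced fraction of polynomials in $H$ over $K_0$, with monic denominator. If the fraction is conserved, the denominator divides its own time derivative, which has lower degree and so vanishes. All coefficients of the fraction are then conserved. It suffices to show that $K_0$ contains no nonconstant integral.

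Suppose that $F$ is one. Expand it as $F_0+F_1+\cdots$ in homogeneous parts, with degrees decreasing in steps of one. After subtracting a constant we may assume that $F_0$ is not constant. The operator $\D$ raises the degree by one, and the other terms of \eqref{derivation} preserve it. Hence $\D F_0=0$ and
\begin{equation*}
\D F_1+\{F_0,\mu zp+\bar\mu\zb\pb\}=\gamma s\,\partial_sF_0.
\end{equation*}
We have $zp=-\frac12\D\ln(\tau-z^2)$. By the Jacobi identity, $\{F_0,zp\}$ is the image under $\D$ of the rational function $-\frac12\{F_0,\ln(\tau-z^2)\}$. The same holds for $\zb\pb$. Since $\D s=0$, we obtain
\begin{equation}\label{cohom}
\partial_sF_0=\D W\quad\text{for some }W\in K_0.
\end{equation}

Fix generic values of $m$ and of the energies \eqref{pendula}, and give each pendulum its own complex time $t_j$. Then $e^{iu/2}$ and $e^{v/2}$ are elliptic functions of $t_1$ and $t_2$, with lattices $\Lambda_1$ and $\Lambda_2$. The functions $\cos u$ and $\cosh v$ are nonconstant affine expressions in Weierstrass functions $\wp_1(t_1)$ and $\wp_2(t_2)$. Both $F_0$ and $W$ become meromorphic and $\Lambda_1\times\Lambda_2$-periodic, and $\D=\partial_{t_1}+\partial_{t_2}$.

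The modulus of $\Lambda_1$ varies with $E_1$, while $\Lambda_2$ does not. So for all but countably many $E_1$ the lattices are incommensurable, and $\Lambda_1+\Lambda_2$ is not discrete. A meromorphic function of one variable with all these periods is constant. Since $F_0$ depends only on $t_1-t_2$, it is constant on such levels. By continuity, $F_0=f(E_1,E_2,s)$ locally, and \eqref{cohom} becomes
\begin{align*}
\D W&=f_s+\tfrac\tau2f_{E_1}\cos u-\tfrac\tau2f_{E_2}\cosh v\\
&=a_0+a_1\wp_1(t_1)+a_2\wp_2(t_2),
\end{align*}
with $a_j$ constant on the level. In terms of Weierstrass zeta functions,
\begin{equation*}
W=a_0t_1-a_1\zeta_1(t_1)-a_2\zeta_2(t_2)+\psi(t_1-t_2).
\end{equation*}
The derivative $\psi'$ is periodic under both lattices, so it equals a constant $a_3$. Then $(a_0+a_3)t_1-a_1\zeta_1$ and $a_3t_2+a_2\zeta_2$ are elliptic. The residues of an elliptic function sum to zero, so $a_1=a_2=0$, and then $a_3=a_0=0$. Thus $df=0$, a contradiction.

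We have now covered all parameters.

\medskip
\noindent\textbf{Theorem 1.} \textit{Let $|\sigma|\le1$, $0\le\tau\le1$ and $\alpha\in\C$. The Hamiltonian \eqref{H} of the diffusion \eqref{sde} is integrable by rational first integrals if and only if either $\tau=0$, or $\sigma=-1$ and $\re\alpha=-\frac12$.}
\medskip

\textit{Comments.} The relative strength of the noises was removed by scaling. An arbitrarily weak multiplicative Ginibre noise therefore destroys the rational integrability of additive GUE diffusion. The theorem makes no claim about real chaos, or about integrals that are not rational.

\section{Stationary spectrum and Painlev\'e III}

We now take $\sigma=\alpha=-1$ and $0<\tau\le1$, that is,
\begin{equation}\label{damped}
dY=(i\,dS-dt)\,Y+dC,
\end{equation}
with $S$ a semicircular Brownian motion. Two solutions driven by the same noise differ by $e^{-t/2}$ times a unitary times their initial difference. Solutions started from zero at time $-T$ therefore converge in norm as $T\to\infty$. The limit is a stationary solution, and it attracts all others. In this section $\Phi(z,r)$ is its potential. It is real analytic for $r>0$ and satisfies $H=0$.

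\textit{A priori bounds.} Write $Q=(z,r)$ and $P=(p,m)$, with Euclidean norms on $\C\times\mathbb R$. For the derivative $\partial$ along any unit vector in $Q$-space,
\begin{equation}\label{ward}
|P|^2\le\frac mr,\qquad|\partial P|\le\frac mr,\qquad|\partial^2P|\le\frac{2m}{r^2}.
\end{equation}
To see this, let $\mathrm E$ be the entrywise trace and note that
\begin{equation*}
\M=\begin{pmatrix}A&-r\\r&A^\dagger\end{pmatrix}
\quad\text{has}\quad
\mathrm E\,\M^{-1}=\begin{pmatrix}-p&m\\-m&-\pb\end{pmatrix}.
\end{equation*}
The last matrix has norm $|P|$. Both $\mathrm E(\M^\dagger\M)^{-1}$ and $\mathrm E(\M\M^\dagger)^{-1}$ equal $m/r$ times the identity. Also $\|\M^{-1}\|\le1/r$, and $\partial\M$ is a constant unitary matrix. Differentiating $\M^{-1}$ and applying the Cauchy-Schwarz inequality for $\mathrm E$ gives \eqref{ward}.

\subsection{Rays}

The rays are the integral curves of the vector field
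\begin{equation}\label{rays}
\dot z=(\tau-z^2)p,\qquad\dot r=-(1+|z|^2)m-\tfrac12r,
\end{equation}
with $p$ and $m$ evaluated on $\Phi$. Along them $(Q,P)$ solves Hamilton's equations for \eqref{Hanti}, with $\mu=0$ and $\gamma=-1$:
\begin{equation}\label{rays2}
\dot p=zp^2+s\zb,\qquad\dot s=s,\qquad\dot\kappa=-(1+|z|^2)s.
\end{equation}
We may thus use $s$ as the time. A prime denotes $d/ds$.

Rays enter from $r=\infty$. With $\epsilon=r^{-2}$, the function $\Phi+\ln\epsilon=\tr\ln(1+\epsilon A^\dagger A)$ is analytic at $\epsilon=0$. There $\kappa=1+O(\epsilon)$, $s=\epsilon\kappa^2$ and $p=O(\epsilon)$. So $(z,s)$ are analytic coordinates near $\epsilon=0$, and the equation $z'=(\tau-z^2)p/s$ is regular at $s=0$. For each $z_0\in\C$ there is exactly one ray with $z(0)=z_0$, and it depends analytically on $z_0$.

In the coordinates \eqref{coords} we have $H=E_1+E_2-s+1-\kappa$. Hence $\ddot u=\tau s\sin u$ and $\ddot v=-\tau s\sinh v$, or
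\begin{equation}\label{PIII}
(su')'=\tau\sin u,\qquad(sv')'=-\tau\sinh v.
\end{equation}
These are the radial sine-Gordon and sinh-Gordon equations, both of which are forms of Painlev\'e III \cite{MTW}. For example, $q=e^v$ satisfies
\begin{equation*}
q''=\frac{q'^2}{q}-\frac{q'}s-\frac{\tau}{2s}(q^2-1).
\end{equation*}
Making a coupling grow exponentially in time is also the mechanism of the Painlev\'e-Calogero correspondence \cite{TAK}.

For real initial values $u_0,v_0$ the equations \eqref{PIII} have unique solutions regular at $s=0$, since they are equivalent to Volterra equations with the integrable kernel $\ln(s/\tilde s)$. The solutions exist for all $s\ge0$, because
\begin{equation}\label{energy}
\tfrac12su'^2+\tau\cos u\quad\text{and}\quad\tfrac12sv'^2+\tau\cosh v
\end{equation}
are nonincreasing. If $(u_0,v_0)$ are coordinates of $z_0$, the ray from $z_0$ is
\begin{gather}
z(s)=\sqrt\tau\sin\frac{u(s)+iv(s)}2,\label{zs}\\
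r(s)=\frac{\kappa(s)}{\sqrt s},\qquad\kappa(s)=1-\int_0^s(1+|z|^2)\,d\tilde s.\nonumber
\end{gather}
This includes the rays $z\equiv\pm\sqrt\tau$. The height $r$ decreases strictly. The ray reaches the plane $r=0$ transversally, at the unique time $s_*\in(0,1]$ with
\begin{equation}\label{landing}
\int_0^{s_*}\big(1+|z(s)|^2\big)\,ds=1.
\end{equation}

The momentum stays finite there. Indeed $p=sz'/(\tau-z^2)$ is meromorphic near $s_*$. On the rays $z\equiv\pm\sqrt\tau$ it is meromorphic because it solves the Riccati equation in \eqref{rays2}. The bound $|p|^2\le m/r=O(1/(s_*-s))$ excludes a pole. Thus every ray extends analytically past $s_*$ in phase space, and so does its dependence on $z_0$.

\subsection{Absence of caustics}\label{sec:caustics}

Let $Z_r(z_0)$ be the position of the ray at height $r\ge0$, and put $Z=Z_0$. We claim that $Z$ is a local diffeomorphism.

Suppose that a nonzero variation of $z_0$ gives $\delta Z=0$. Shift the time on each ray so that it lands at $t=0$. The resulting variation $(\delta Q,\delta P)(t)$ has $\delta Q(0)=0$. It is a nonzero solution of the linearized equations, so $\delta P(0)=(\delta p,\delta m)\ne0$. By \eqref{rays}, up to errors $O(t^2)$,
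\begin{gather*}
\delta z=t(\tau-z^2)\,\delta p,\qquad\delta r=-t(1+|z|^2)\,\delta m,\\
r=-t(1+|z|^2)\,m.
\end{gather*}
For $t<0$ we have $|\delta P|\le(m/r)|\delta Q|$ by \eqref{ward}. In the limit $t\to0$ this reads
\begin{equation*}
|\delta p|^2+\delta m^2\le\frac{|\tau-z^2|^2}{(1+|z|^2)^2}\,|\delta p|^2+\delta m^2.
\end{equation*}
If $|\tau-z^2|<1+|z|^2$, then $\delta p=0$. Varying the identity $H=0$ at $t=0$ now gives $(1+|z|^2)m\,\delta m=0$. So $\delta m=0$, a contradiction. The only remaining case, $\tau=1$ with $z$ imaginary, is treated in App.~\ref{app:gue}.

For $r>0$ the map $Z_r$ is injective, since integral curves do not cross. A local diffeomorphism that is a locally uniform limit of continuous injective maps is injective. Hence $Z$ is an analytic diffeomorphism onto an open set $Z(\C)$.

By the inverse function theorem, $p$ and $m$ extend analytically to $r=0$ over this set. Their boundary values $g(z)=p(z,0)$ and $m(z,0)$ are
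\begin{equation}\label{field}
g(Z)=\frac{s_*\,z'(s_*)}{\tau-Z^2},\qquad m(Z,0)^2=s_*,
\end{equation}
where the first formula is extended by continuity to $Z=\pm\sqrt\tau$. On $Z(\C)$ the Brown measure thus has the density $\pi^{-1}\partial_{\zb}g$.

\subsection{The edge}

Consider, for $v\ge0$, the function
\begin{equation}\label{edgeuv}
\mathcal E(u,v)=\frac\tau4e^v-\frac\tau{12}e^{-v}+\frac\tau2\cos u-1.
\end{equation}
It increases with $v$, and $\mathcal E(u,0)\le-\frac13$. Its zero set is therefore an analytic Jordan curve around the segment $[-\sqrt\tau,\sqrt\tau]$. With $\lambda=\frac i2\sqrt\tau\,e^{(v-iu)/2}$ and $\theta=\arg\lambda$, the curve reads
\begin{equation}\label{edge}
z=\lambda+\frac\tau{4\lambda},\qquad|\lambda|^2-\frac{\tau^2}{48|\lambda|^2}=1+\frac\tau2\cos2\theta.
\end{equation}
Let $\Omega$ be its interior. In App.~\ref{app:far} we show that, as $z_0\to\infty$,
\begin{equation}\label{far}
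\operatorname{dist}(Z,\partial\Omega)\to0,\qquad g(Z)-\frac1{\sqrt{Z^2-\tau}}\to0,
\end{equation}
with the branch of the root that behaves as $Z$ at infinity.

It follows that $Z(\C)$ is a bounded open set whose boundary lies on $\partial\Omega$. Hence $Z(\C)=\Omega$. Moreover $g$ extends continuously to $\partial\Omega$, and by Stokes' theorem the mass of $\Omega$ is
\begin{equation*}
\frac1{2\pi i}\oint_{\partial\Omega}\frac{dz}{\sqrt{z^2-\tau}}=1.
\end{equation*}
No mass is left for the edge or the exterior. The density is analytic and not identically zero, so it vanishes on no open subset of $\Omega$. This proves our second result.

\medskip
\noindent\textbf{Theorem 2.} \textit{Let $0<\tau\le1$. For $z_0\in\C$ define $z(s)$ by \eqref{zs}, using the regular solutions of \eqref{PIII} with $z(0)=z_0$, and define $s_*$ by \eqref{landing}. Then $z_0\mapsto Z=z(s_*)$ is a real analytic diffeomorphism of $\C$ onto the interior $\Omega$ of the curve \eqref{edge}. The Brown measure of the stationary solution of \eqref{damped} is absolutely continuous, with support $\overline\Omega$. Its density on $\Omega$ is the real analytic function $\rho=\pi^{-1}\partial_{\zb}g$, with $g$ given by \eqref{field}. At the point $Z$, $|p_w|^2\to s_*$ as $w\to0$.}
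\medskip

\textit{An example.} Near the origin \eqref{PIII} linearizes to Bessel equations. To first order in $z_0$ we have $s_*=1$ and
\begin{equation*}
z(s)=I_0(2\sqrt{\tau s})\re z_0+iJ_0(2\sqrt{\tau s})\im z_0.
\end{equation*}
Formula \eqref{field} then gives
\begin{equation*}
\rho(0)=\frac1{2\pi\sqrt\tau}\left[\frac{I_1(2\sqrt\tau)}{I_0(2\sqrt\tau)}+\frac{J_1(2\sqrt\tau)}{J_0(2\sqrt\tau)}\right].
\end{equation*}
As $\tau\to0$ this tends to $1/\pi$ and \eqref{edge} tends to the unit circle, as for the circular law. For $\tau=1$ both noises come from the GUE. Then $\rho(0)\approx0.521$, and the edge meets the axes near $\pm1.434$ and $\pm0.393\,i$.

\textit{Comments.} The only classical solutions of this case of Painlev\'e III are $q=\pm1$ \cite{OKSO}, so the nonconstant functions $u$ and $v$ are true Painlev\'e transcendents. In the interpretation of \cite{GNT,BURDA}, $|p_w|^2/\pi$ at $w=0$ is the diagonal eigenvector overlap. In that reading, the overlap at a point of the spectrum is $1/\pi$ times the Painlev\'e time at which the ray arrives there.

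\section{Summary}

We have determined when the sum of the additive and the multiplicative Hamiltonians is integrable by rational first integrals. For independent elliptic noises and a linear drift, this happens only for Ginibre additive noise and for unitary multiplicative motion. Failure of this property does not rule out an exact solution. The damped model \eqref{damped} has no rational integral independent of $H$, but its stationary Brown measure is given by \eqref{field} and \eqref{edge}.

All statements concern the free limit, and we have not treated the convergence of eigenvalues or overlaps at finite $N$. Correlated noises and a constant drift lie outside the classification.

\appendix

\section{Absence of caustics for GUE noise}\label{app:gue}

We finish the argument of Sec.~\ref{sec:caustics} for $\tau=1$ and $\re Z=0$. Then $\cos u(s_*)=1$, and the monotonicity of \eqref{energy} forces $\cos u_0=1$. We may take $u\equiv0$. A variation of $u_0$ gives $\delta u=I_0(2\sqrt s)\,\delta u_0$, so $\delta Z=0$ requires $\delta u_0=0$. Only variations along the imaginary axis remain.

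Write $Z_r(ia)=i\eta_r(a)$, and let $P_r(a)$ be the momentum of this ray at height $r$. Both are analytic in $(a,r)$ up to $r=0$. For $r>0$ the chain rule gives
\begin{equation}\label{chain}
|\partial_aP_r|=|\partial P|\,|\partial_a\eta_r|,
\end{equation}
where $\partial$ is the derivative in $\im z$.

Suppose that $\partial_a\eta_0=0$ at $a=a_0$. At that point $\partial_a\eta_r=O(r)$, while $\partial_aP_0=\delta P(0)\ne0$. Hence $|\partial P|\ge c_1/r$ on the ray $a_0$ for small $r$. Here and below the positive constants $c_j$ do not depend on $r$.

Since $m\le1$ on all rays, the last bound in \eqref{ward} gives $|\partial P|\ge c_1/(2r)$ as long as $|\eta_r(a)-\eta_r(a_0)|\le c_2r$. For such $a$ with $|a-a_0|\le1$, equation \eqref{chain} gives $|\partial_a\eta_r|\le c_3r$. By continuity both estimates hold for all $|a-a_0|\le\min(1,c_2/c_3)$.

Letting $r\to0$, we find that $\eta_0$ is constant on an interval, and so everywhere by analyticity. This contradicts $\partial_a\eta_0(0)=J_0(2)\ne0$.

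\section{Rays that start far away}\label{app:far}

We prove \eqref{far}. Let $v_0\to+\infty$. All limits below are uniform in $u_0$. Put
\begin{equation*}
V=-\frac{sv'}2=\frac\tau2\int_0^s\sinh v\,d\tilde s,\qquad T=\frac\tau2\int_0^se^{-v}\,d\tilde s.
\end{equation*}
By \eqref{PIII}, the functions $V^2+\frac\tau2s\cosh v$ and $V+T$ both have derivative $\frac\tau2\cosh v$. They vanish at $s=0$, so they coincide. Together with \eqref{coords} and \eqref{zs}, this gives the exact relations
\begin{align}
V(1-V)&=\frac\tau2s\cosh v-T,\label{poh}\\
\kappa&=1-V-T-\int_0^s\Big(1-\frac\tau2\cos u\Big)d\tilde s.\label{kap}
\end{align}

Let $s_1$ be the smaller of $s_*$ and the first zero of $v$. On $[0,s_1]$ the function $v$ decreases and $V$ increases, and $V\le1$ by \eqref{kap}.

In the variables $x=\frac\tau4e^{v_0}s$ and $\hat v=v-v_0$, the equation for $v$ is
\begin{equation*}
\partial_x(x\,\partial_x\hat v)=-2e^{\hat v}+2e^{-2v_0}e^{-\hat v}.
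\end{equation*}
By continuous dependence in its Volterra form, $\hat v\to-2\ln(1+x)$ on bounded intervals of $x$. There $V\to x/(1+x)$ and $\kappa\to1/(1+x)>0$. Hence $e^{v_0}s_1\to\infty$. By monotonicity, $V\to1$ uniformly on $[\beta s_1,s_1]$ for every fixed $\beta\in(0,1)$.

Integrating $v'=-2V/s$ gives $e^{v(s_1)-v(\beta s_1)}\to\beta^2$. This ratio is at most one, so by dominated convergence
\begin{equation*}
T(s_1)=\frac\tau6\,s_1e^{-v(s_1)}\,\big(1+o(1)\big).
\end{equation*}
At $s_1$ the right side of \eqref{poh} is therefore at least $s_1(\tau/3-o(1))$, and the left side tends to zero. So $s_1\to0$. Since $|u'|\le\tau$, the function $u$ is asymptotically constant on $[0,s_1]$.

Eliminating $1-V$ between \eqref{poh} and \eqref{kap}, we find at $s=s_1$
\begin{equation*}
\frac{\kappa}{s_1}=\mathcal E(u,v)+o(\cosh v).
\end{equation*}
If $v(s_1)=0$, the right side is eventually negative, which contradicts $\kappa\ge0$. So $s_1=s_*$ for large $v_0$, and the left side vanishes. Then $v(s_*)$ stays bounded and $\mathcal E\to0$. This is the first claim in \eqref{far}.

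Finally, $su'\to0$ and $sv'\to-2$ at $s_*$, so that
\begin{equation*}
g(Z)=\frac{s_*(u'+iv')}{2\sqrt\tau\cos\frac{u+iv}2}=\frac{1+o(1)}{i\sqrt\tau\cos\frac{u+iv}2}.
\end{equation*}
For $v>0$ the last denominator equals $\sqrt{Z^2-\tau}$, and near $\partial\Omega$ it is bounded away from zero. This is the second claim.

\begin{thebibliography}{99}
\bibitem{GNT} J. Grela, M. A. Nowak and W. Tarnowski, \textit{Eikonal formulation of large dynamical random matrix models}, arXiv:2010.01690.
\bibitem{BURDA} Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski and P. Warcho\l, Phys. Rev. Lett. \textbf{113}, 104102 (2014); arXiv:1503.06846.
\bibitem{HZ} C.-W. Ho and P. Zhong, J. Eur. Math. Soc. \textbf{25}, 2163 (2023).
\bibitem{HH1} B. C. Hall and C.-W. Ho, Lett. Math. Phys. \textbf{112}, 19 (2022).
\bibitem{DHK} B. K. Driver, B. C. Hall and T. Kemp, Probab. Theory Relat. Fields \textbf{184}, 209 (2022).
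\bibitem{DH} N. Demni and T. Hamdi, J. Funct. Anal. \textbf{282}, 109362 (2022).
\bibitem{HH2} B. C. Hall and C.-W. Ho, Probab. Theory Relat. Fields \textbf{186}, 1081 (2023).
\bibitem{LIMA} B. K. Driver, B. C. Hall, C.-W. Ho, T. Kemp, Y. Nemish, E. A. Nikitopoulos and F. Parraud, arXiv:2510.10712.
\bibitem{BCKP} T. Brailovskaya, N. A. Cook, T. Kemp and F. Parraud, arXiv:2511.10535.
\bibitem{GBL} T. Gauti\'e, J.-P. Bouchaud and P. Le Doussal, J. Phys. A \textbf{54}, 255201 (2021).
\bibitem{JMMS} M. Jimbo, T. Miwa, Y. M\^ori and M. Sato, Physica D \textbf{1}, 80 (1980).
\bibitem{TW} C. A. Tracy and H. Widom, Commun. Math. Phys. \textbf{159}, 151 (1994).
\bibitem{BS} P. Biane and R. Speicher, Probab. Theory Relat. Fields \textbf{112}, 373 (1998).
\bibitem{NIK} E. A. Nikitopoulos, Doc. Math. \textbf{27}, 1447 (2022).
\bibitem{INO} V. I. Inozemtsev, Commun. Math. Phys. \textbf{121}, 629 (1989).
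\bibitem{OSH} T. Oshima, SIGMA \textbf{3}, 061 (2007).
\bibitem{ZIG} S. L. Ziglin, Funct. Anal. Appl. \textbf{16}, 181 (1982).
\bibitem{MR} J. J. Morales-Ruiz and J.-P. Ramis, Methods Appl. Anal. \textbf{8}, 33 (2001).
\bibitem{KIM} T. Kimura, Funkcial. Ekvac. \textbf{12}, 269 (1969).
\bibitem{MTW} B. M. McCoy, C. A. Tracy and T. T. Wu, J. Math. Phys. \textbf{18}, 1058 (1977).
\bibitem{TAK} K. Takasaki, J. Math. Phys. \textbf{42}, 1443 (2001).
\bibitem{OKSO} Y. Ohyama, H. Kawamuko, H. Sakai and K. Okamoto, J. Math. Sci. Univ. Tokyo \textbf{13}, 145 (2006).
\end{thebibliography}

\end{document}
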